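# Kullback–Leibler inference under homogenization constraints: size-independent convergence and existence of the posterior random medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random elastic medium is updated by the Kullback–Leibler minimum principle so that moments of the apparent elasticity tensor of a specimen reach given targets. The first part of the paper concerns periodic specimens whose Lagrange multiplier per unit volume is below a threshold independent of the size. At any contrast, the posterior has a size-independent spectral gap, and its Langevin generator mixes in logarithmic time without a warm start. The second part treats the inverse problem. For every target mean in a fixed neighborhood of the prior mean, the dual problem is uniformly well conditioned. As the specimen grows, the posterior converges to the unique stationary ergodic medium that has the target as its homogenized tensor and has minimal divergence per unit volume. Affine Dirichlet conditions give the same limit. An example shows that a distant target can produce a bimodal posterior with an exponentially small gap.

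## 1. Introduction

Consider a prior model of a random elastic medium, and measured moments of the apparent tensor of a specimen. Soize [1] defines the posterior as the measure closest to the prior, in Kullback–Leibler divergence, that has these moments. The constraint is implicit, since evaluating it requires solving a boundary value problem (BVP). Realizations are generated by an Itô stochastic differential equation (ISDE), and the multiplier is computed by Newton iterations. The stated purpose is to identify the medium on a specimen and then use it on a larger, representative volume.

The analysis in [1] is carried out in fixed dimension, and it leaves two questions.

1. Can the posterior be generated when the specimen contains many heterogeneities?
2. Does the posterior describe a material, that is, a stationary ergodic medium whose homogenized tensor is the target?

Parametric inverse homogenization is studied in [4, 5], and the identifiability theory of [5] is one-dimensional. Large deviations of one-dimensional media are analyzed in [6]. For posteriors constrained by a BVP, the spectral gaps of [7] are uniform in the discretization of a fixed likelihood. Here the log-likelihood grows with the volume. The polynomial-time results of [8] allow such growth, but start in a region where the posterior is log-concave. Nickl and Wang point to the direct verification of functional inequalities as an open direction [8, §1.2.2].

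High-temperature criteria for spin systems, such as [9, 10], need a deterministic bound on the interaction. In our problem the interaction is dipolar, hence not absolutely summable. Its strength is also multiplied by the local strain energy, which has no deterministic bound uniform in the size. Moment bounds for this energy are known when the medium has a spectral gap [11], but that is the property to be proved. To our knowledge, neither question has been answered in dimension $d\ge2$.

*Organization and novelties of the paper.* Section 2 sets the problem. Section 3 proves the main result, Theorem 1. The new tool is a random weight that is both a Lyapunov function for the ISDE and a Muckenhoupt weight in space (Lemma 4). The first property absorbs the unbounded energy, and the second controls the long range.

The construction combines Rubio de Francia's iteration [12], Kinnunen's Sobolev bound for the maximal function [13], and an obstacle problem. Lyapunov-weighted couplings and variable-curvature arguments are established ideas [14, 15]. Lemma 1 follows Meyers' perturbation argument [16], and Lemma 3 adapts the method of [11].

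Section 4 treats time discretization and the dissipative Hamiltonian generator of [1]. Section 5 solves the inverse problem (Theorem 2), constructs the posterior medium (Theorem 3), and shows that a restriction on the target is necessary (Proposition 3).

**Notations**

- $\Omega=[0,L)^d$ is the specimen, with $d\ge2$ and $L$ an integer. Its volume is $n=L^d$.
- $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with sup-distance $|x-y|$ and cells $\square_x=x+[0,1)^d$. Unlabeled sums run over $\Lambda$.
- $\mathbb S$ is the space of symmetric $d\times d$ matrices, and $\mathbb M$ that of symmetric operators on $\mathbb S$.
- $\varepsilon(u)$ is the symmetric gradient, and $\langle f\rangle_D$ is the average of $f$ over $D$.
- $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.
- Constants $C,c>0$ depend only on $d$ and the data of Hypothesis 1, unless stated otherwise. **They never depend on $L$.**

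## 2. Setting the problem

### 2.1. Prior probability model

Let $P$ be the standard Gaussian law of $\eta=(\eta_x)_{x\in\Lambda}\in\mathbb R^{mn}$. We extend $\eta$ periodically to $\mathbb Z^d$.

**Hypothesis 1.** The elasticity field is
$$a(\xi;\eta)=\mathbf c\Big(\sum_{z\in\mathbb Z^d}k(\xi-z)\eta_z\Big).$$
The map $\mathbf c:\mathbb R^m\to\mathbb M$ is smooth, has bounded derivatives of all orders, and satisfies $0<a_-\le\mathbf c\le a_+$. The matrix-valued kernel $k\neq0$ satisfies $\sum_{z\in\mathbb Z^d}(1+|z|)^\sigma\|k\|_{L^\infty(\square_z)}<\infty$ for some $\sigma>0$.

The contrast $a_+/a_-$ is arbitrary. This class contains random checkerboards, and bounded transformations of the Gaussian fields with triangular spectrum used in [2]. Unlike [1], we use the prior itself rather than a kernel estimate of it. We also solve the BVP exactly, so no residue constraint is needed.

### 2.2. Boundary value problem

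Let $\mathcal H$ be the space of periodic $H^1$ displacements, modulo constants. For $E\in\mathbb S$, let $\varphi_E\in\mathcal H$ solve $\operatorname{div}a(E+\varepsilon(\varphi_E))=0$. Define the localization tensor $g$, the apparent tensor $A$, and the local energy $e_x$ by
$$g(\xi)E=E+\varepsilon(\varphi_E)(\xi),\qquad A=\frac1n\int_\Omega g^Tag,\qquad e_x=\int_{\square_x}|g|^2 .$$
The choice $\mathcal H=H^1_0(\Omega)$ gives the affine Dirichlet conditions of [1], marked by a superscript $D$. Lemmas 1 and 2 hold for both choices. Elsewhere, unmarked quantities are periodic.

Write $\partial_x$ for the gradient in $\eta_x$, and use primes for quantities evaluated at $\eta'$. The weak formulation gives
$$A-A'=\frac1n\int_\Omega g^T(a-a')g',\qquad \partial_x(nA)=\int_\Omega g^T(\partial_xa)\,g. \tag{2.1}$$
For fixed $L$, the functions $A$ and $e_x$ are smooth and bounded, with bounded derivatives.

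### 2.3. Posterior measure and generator

Under constraints $E\{\mathcal M(A)\}=b$, the posterior is sought in the exponential form [1, 3]
$$\mu(d\eta)\propto e^{-U(\eta)}P(d\eta),\qquad U=n\Psi(A),\qquad\Psi=\langle\lambda,\mathcal M\rangle .$$
Thus $\lambda$ is the multiplier per unit volume. We allow any smooth $\Psi$, which covers mean and dispersion constraints, and we set
$$\delta=\sup_{a_-\le A\le a_+}\max\big(|D\Psi(A)|,|D^2\Psi(A)|\big).$$

The measure $\mu$ is invariant under the shifts $(T_x\eta)_y=\eta_{x+y}$. It is reversible for the ISDE
$$dX_t=-(X_t+\nabla U(X_t))\,dt+\sqrt2\,dB_t, \tag{2.2}$$
whose generator and semigroup are denoted by $\mathcal L$ and $\mathcal P_t$.

Errors are measured by the transport cost per cell
$$d_\theta(\pi,\pi')=\inf_{\text{couplings}}\frac1n\,E\sum_x\theta(\eta_x-\eta'_x),\qquad\theta(v)=\sqrt{1+|v|^2}-1 .$$
The function $\theta$ is convex, and
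$$v\cdot\nabla\theta\ge\theta,\qquad|\nabla\theta|^2\le\min(1,2\theta),\qquad c\min(1,|v|^2)\le\theta\le\min(|v|,|v|^2).$$
The cost $d_\theta$ satisfies the triangle inequality up to a factor 2. Finally, for every law $\pi$, the entropy inequality and the bound $\operatorname{osc}U\le C\delta n$ give
$$E_\pi|\eta|^2\le C\big(n+D(\pi\|P)\big),\qquad |D(\pi\|P)-D(\pi\|\mu)|\le C\delta n. \tag{2.3}$$

## 3. Mathematical analysis of the posterior measure

### 3.1. Deterministic weighted estimates

For $j=0,1,2$, let $\kappa_j$ be the symmetric probability on $\Lambda$ obtained by periodizing and normalizing
$$z\mapsto(1+|z|)^{j\sigma/2}\big(\|k\|_{L^\infty(\square_z)}+\|k\|_{L^\infty(\square_{-z})}\big).$$
Put $\bar e=\kappa_2*e$. The maximal operator
$$(MW)_x=\max_{0\le r\le L}(2r+1)^{-d}\sum_{z\in\mathbb Z^d,\,|z|\le r}|W_{x+z}|$$
has norm at most $C_M=C_M(d)$ on $\ell^2(\Lambda)$.

For $\ell\ge1$, let $\rho^{(\ell)}_x=(1+|x|/\ell)^{-3d/4}$, and write $\rho=\rho^{(1)}$. Then $\sum\rho_x^2\le C$. Since $3d/4<d$, we can fix $\beta=\beta(d)\ge4C_M$ such that $M\rho^{(\ell)}\le\beta\rho^{(\ell)}$ for all $\ell$.

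**Definition 1 (Admissible weights).** Let $\mathcal W$ be the set of positive $W$ on $\Lambda$ with $MW\le\beta W$. It is closed under geometric means. A weight is *admissible* if it equals $W^\alpha$ with $W\in\mathcal W$ and $|\alpha|\le2s$, where $s$ is fixed by the next lemma.

**Lemma 1 (Weighted energy estimate).** There are $s\in(0,1/4]$ and $p>1$ such that every admissible $w$ satisfies
$$\kappa_j(x-y)w_x\le C\kappa_{j+1}(x-y)w_y\quad(j=0,1),\qquad\sum w\cdot\sum w^{-1}\le Cn^2. \tag{3.1}$$
If $u\in\mathcal H$ solves $\operatorname{div}(a\varepsilon(u)+f)=0$, then
$$\sum_xw_x\int_{\square_x}|\varepsilon(u)|^2\le C\sum_xw_x\int_{\square_x}|f|^2. \tag{3.2}$$
For every $\eta$,
$$\sum we\le C\sum w,\qquad\sum e^p\le Cn. \tag{3.3}$$

*Proof.* If $W\in\mathcal W$, then $W_y\le\beta(2|x-y|+1)^dW_x$ and $n^{-1}\sum W\le C\min W$. This gives (3.1) when $2sd\le\sigma/2$.

Let $\mathcal G$ be the orthogonal projection of $L^2$ onto $\nabla\mathcal H$. It consists of second-order Riesz transforms on a torus. In the Dirichlet case this holds after odd reflection of $u$ and even reflection of $W$. Hence $\mathcal G$ is bounded on $L^4$ and on $L^2(W^{\pm1})$, with norms depending only on $d$ and $\beta$ [17].

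Extend $a$ by zero on skew matrices and put $\mathcal T=\mathcal G(1-a/a_+)\mathcal G$. The equation becomes $\nabla u=\mathcal T\nabla u-\mathcal Gf/a_+$. Korn's inequality $\int|\varepsilon(u)|^2\ge\frac12\int|\nabla u|^2$ gives $\|\mathcal T\|_{L^2}\le1-a_-/(2a_+)$.

By Stein–Weiss and Riesz–Thorin interpolation [17], $\|\mathcal T\|\le1-a_-/(4a_+)$ on $L^2(W^\alpha)$ for small $|\alpha|$, and on $L^{2p}$ for $p$ near 1. The Neumann series gives (3.2) and its $L^{2p}$ analogue. Taking $f=aE$ gives (3.3). ∎

**Lemma 2 (One-sided control of the drift).** For two configurations, put
$$v=\eta-\eta',\qquad\chi_x=|\nabla\theta(v_x)|,\qquad\Theta=\min(1,\kappa_1*\theta(v)),$$
$$r_y=\int_{\square_y}|g-g'|^2,\qquad\Delta_x=|\partial_xU(\eta)-\partial_xU(\eta')|.$$
For admissible $w$, let $S=\sum w\Theta e'$. There are constants $C_1$ and $\gamma\in(0,1)$ such that
$$\sum wr\le CS,\qquad\sum w\chi\Delta\le C_1\delta S,\qquad S\le C\sum w\,\theta(v)\,\bar e', \tag{3.4}$$
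$$\sum_xw_x|\partial_xU|\le C\delta\sum w,\qquad\frac1n\sum\Delta\le C\delta\Big(\frac1n\sum\theta(v)\Big)^\gamma, \tag{3.5}$$
$$|\langle v,\nabla^2U\,v\rangle|\le C\delta\sum_x\bar e_x|v_x|^2. \tag{3.6}$$

Only the energy of $\eta'$ appears on the right of (3.4). The configuration $\eta$ may concentrate strain arbitrarily.

*Proof.* By Jensen's inequality, $\min(1,\kappa_0*|v|)^2\le C\Theta$. On $\square_y$ we therefore have
$$|a-a'|\le C\Theta_y^{1/2},\quad|\partial_xa|\le C\kappa_0(x-y),\quad|\partial_xa-\partial_xa'|\le C\kappa_0(x-y)\Theta_y^{1/2}.$$
Since $\operatorname{div}(a(g-g')+(a-a')g')=0$, the first inequality in (3.4) follows from (3.2). The third follows from (3.1).

By (2.1),
$$\Delta\le C\delta\,\kappa_0*\big[r+(re')^{1/2}+\Theta^{1/2}e'+|A-A'|\,e'\big]. \tag{3.7}$$
Moreover, $\kappa_0*(w\chi)\le Cw\,(\kappa_1*\chi)\le Cw\Theta^{1/2}$. Multiply (3.7) by $w\chi$ and sum. As $\Theta\le1$, the first three terms contribute at most $C\delta S$. For the last term, (2.1), Cauchy–Schwarz and (3.3) give
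$$|A-A'|\le\frac Cn\Big(S\sum w^{-1}\Big)^{1/2},\qquad\sum w\Theta^{1/2}e'\le C\Big(S\sum w\Big)^{1/2}.$$
Their product is at most $CS$ by (3.1). This proves (3.4).

The bound $|\partial_xU|\le C\delta(\kappa_0*e)_x$ gives the first part of (3.5). With $w=1$, (3.7) gives $\sum\Delta\le C\delta(nS)^{1/2}$. Hölder's inequality and (3.3) give $S\le Cn(n^{-1}\sum\theta(v))^{1-1/p}$, which proves the second part.

For (3.6), apply (3.4) with $w=1$ to $\eta=\eta'+tv$, divide by $t^2$, and let $t\to0$. ∎

### 3.2. Moments of the local energy

In the rest of this section, expectations of functions of $\eta$ are taken under $\mu$ unless indicated.

**Lemma 3.** If $\operatorname{Var}f\le2E|\nabla f|^2$ for all $f$, then $Ee_0^q\le C_q$ for every $q<\infty$.

*Proof.* We may take $q$ large. Put $m_q=\|e_0\|_{L^q(\mu)}\le Cn$. Applying the Poincaré inequality to powers gives the standard bound $\|f-Ef\|_{2q}\le C_q\|\nabla f\|_{2q}$.

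*Spatial averages.* Let $D\supset\square_0$ be a cube of $\ell^d$ cells, with $\ell\le L$. For unit $E_1,E_2\in\mathbb S$, let $F=\langle E_1:gE_2\rangle_D$. Shift invariance gives $EF=E_1:E_2$.

Let $\psi\in\mathcal H$ solve $\operatorname{div}(a\varepsilon(\psi)+\ell^{-d}1_DE_1)=0$, and put $z_y=\int_{\square_y}|\varepsilon(\psi)|^2$. Then $\partial_xF=\int\varepsilon(\psi):(\partial_xa)gE_2$. With $\omega=(\rho^{(\ell)})^{2s}$, Young's convolution inequality and (3.2) give
$$|\nabla F|^2\le C\sum ze\le C\max(\omega e)\sum z/\omega\le C\ell^{-d}\max(\omega e).$$
For large $q$, we have $\|\max(\omega e)\|_q\le(\sum\omega^q)^{1/q}m_q\le C_q\ell^{d/q}m_q$. Hence
$$\big\||\langle g\rangle_D|^2\big\|_q\le C_q(1+\ell^{-d+d/q}m_q). \tag{3.8}$$

*Energy on a large cube.* On a fixed cube, the map from $\varepsilon(u)$ to $u$ modulo rigid motions is compact in $L^2$, by Korn and Rellich. Projections onto piecewise constant functions converge strongly to the identity as the mesh is refined. Combine these two facts with Caccioppoli's inequality. For each $\epsilon>0$ we obtain an integer $J$ such that, for concentric cubes of sides $R=J\ell$ and $3R$,
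$$\langle|g|^2\rangle_{D_R}\le\epsilon\langle|g|^2\rangle_{D_{3R}}+C_\epsilon\sum_D|\langle g\rangle_D|^2 .$$
The sum runs over the $(3J)^d$ cubes of side $\ell$ that partition $D_{3R}$. Take $\epsilon=1/2$ and $L^q$ norms. By shift invariance the first term is absorbed, and (3.8) yields
$$\big\|\langle|g|^2\rangle_{D_R}\big\|_q\le C_q(1+R^{-d+d/q}m_q).$$

*Conclusion.* Hole filling, using the Caccioppoli and Korn inequalities on annuli, gives $e_0\le CR^{-\alpha}\int_{[-R,R]^d}|g|^2$ for some $\alpha>0$. Thus
$$m_q\le C_q(R^d+R^{d/q-\alpha}m_q).$$
For $q>d/\alpha$, choose $R=R(q)$ so that the last term is absorbed. If $L<R(q)$, use $m_q\le Cn$ instead. ∎

### 3.3. A Lyapunov function that is a Muckenhoupt weight

Write $\|f\|_{H^1}^2=Ef^2+E|\nabla f|^2$. Let $K=K(\mu)$ be the best constant in
$$E\{e_0f^2\}\le K\|f\|_{H^1}^2 . \tag{3.9}$$
For now we know only that $1\le K\le Cn$. By shift invariance, (3.9) also holds with any $\bar e_x$ in place of $e_0$.

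**Lemma 4.** There is $W\in H^1(\mu)$ with $W\ge1$ and $\|W\|_{H^1}\le3$ such that the functions $W_x=W\circ T_x$ satisfy $(W_x)_x\in\mathcal W$ almost surely, and, in the weak sense,
$$\mathcal L(W_x^s)\le s\Big(1-\frac{\bar e_x}{2K}\Big)W_x^s. \tag{3.10}$$

*Proof.* Put $V=\bar e_0/(2K)$ and
$$\mathcal Q(f,h)=E\{\nabla f\cdot\nabla h+(1-V)fh\}.$$
Then $\frac12\|f\|_{H^1}^2\le\mathcal Q(f,f)\le\|f\|_{H^1}^2$. Let $\mathbf Rf$ minimize $\mathcal Q(h,h)$ over the closed convex set $\{h\in H^1:h\ge f\}$. It satisfies
$$\mathbf Rf\ge f,\qquad\|\mathbf Rf\|_{H^1}\le\sqrt2\,\|f\|_{H^1},\qquad\mathcal Q(\mathbf Rf,h)\ge0\ \text{ for all }h\ge0.$$

For $f\ge0$, let $\mathbf Mf(\eta)$ be the value at $0$ of the maximal function of $x\mapsto f(T_x\eta)$. Shift invariance gives $\|\mathbf Mf\|_2\le C_M\|f\|_2$. The function $\mathbf Mf$ is a finite maximum of averages, and the shifts are orthogonal maps. Hence $|\nabla\mathbf Mf|\le\mathbf M|\nabla f|$ almost everywhere, and $\|\mathbf Mf\|_{H^1}\le C_M\|f\|_{H^1}$.

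Define
$$W^{(0)}=\mathbf R1,\qquad W^{(j+1)}=\mathbf R\mathbf MW^{(j)},\qquad W=\sum_{j\ge0}\beta^{-j}W^{(j)}.$$
Since $\beta\ge4C_M$, the series converges and $\|W\|_{H^1}\le3$. Sublinearity gives $\mathbf MW\le\sum_j\beta^{-j}W^{(j+1)}\le\beta W$.

Also, $\mathcal Q(W,h)\ge0$ for all $h\ge0$. Take $h=sW^{s-1}f$, where $f\ge0$ is a bounded element of $H^1$. Since $s<1$,
$$-E\{\nabla W^s\cdot\nabla f\}\le sE\{(1-V)W^sf\}.$$
This is (3.10) for $x=0$, and shifting gives the general case. ∎

**Lemma 5 (Weighted coupling).** There is $c_0>0$ such that the following holds when $\delta K\le c_0$. Let $Y$ be a stationary solution of (2.2), and let
$$dX_t=-(X_t+Z_t)\,dt+\sqrt2\,dB_t$$
be driven by the same Wiener process. Assume that $Z$ is adapted and right-continuous, and that $X_0$ and $\sup_{t'\le t}|Z_{t'}|$ are square integrable for every $t$.

Take either $w_x=W_x(Y_t)^s$ or $w_x=(\rho_xW_x(Y_t))^s$. Use the notation of Lemma 2 with $(\eta,\eta')=(X_t,Y_t)$, and put $\Phi(t)=E\sum w\,\theta(v)$. The upper right derivative of $\Phi$ satisfies
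$$\Phi'\le-\tfrac12\Phi+E\Big\{\sum_xw_x\chi_x|Z_x-\partial_xU(Y)|-2C_1\delta S\Big\}. \tag{3.11}$$
In particular, if $Z=\nabla U(X)+R$, then
$$\Phi'\le-\tfrac12\Phi+E\sum_xw_x\chi_x|R_x|. \tag{3.12}$$

*Proof.* Both weights are admissible. Put $j_x=s(1-\bar e_x/(2K))w_x$. Testing (3.10) against $\mathcal P_tf$ and integrating in $t$ gives, $\mu$-almost everywhere,
$$\mathcal P_\tau w_x\le w_x+\int_0^\tau\mathcal P_tj_x\,dt .$$
The noise cancels in $v=X-Y$. Thus $\phi_t=\theta(v_x(t))$ has a right derivative in $L^2$, bounded above by $-\theta(v_x)+\chi_x|Z_x-\partial_xU(Y)|$.

By the Markov property, the increment of $E\{w_x(Y_t)\phi_t\}$ over a time $\tau$ equals
$$E\{w_x(Y_{t+\tau})(\phi_{t+\tau}-\phi_t)\}+E\{(\mathcal P_\tau w_x-w_x)(Y_t)\,\phi_t\}.$$
The map $t\mapsto w_x(Y_t)$ is continuous in $L^2$. Hence $\Phi$ is continuous, and
$$\Phi'\le(s-1)\Phi-\frac s{2K}E\sum w\,\theta(v)\,\bar e(Y)+E\sum_xw_x\chi_x|Z_x-\partial_xU(Y)|.$$
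By (3.4), the middle term is at most $-2C_1\delta\,ES$ when $c_0$ is small. This gives (3.11). A second use of (3.4) gives (3.12). ∎

### 3.4. Convergence independent of the specimen size

**Theorem 1.** There is $\delta_0>0$ such that, for every $L$ and every $\Psi$ with $\delta\le\delta_0$, the following statements hold.

**(a)** For every $q<\infty$, $Ee_0^q\le C_q$. For every smooth $f$ with bounded derivatives,
$$E(\mathcal Lf)^2\ge\tfrac12\big(E|\nabla^2f|^2+E|\nabla f|^2\big),\qquad\operatorname{Var}f\le2E|\nabla f|^2. \tag{3.13}$$

**(b)** For every initial law $\pi$, with $H_\pi=1+n^{-1}E_\pi|\eta|^2$,
$$d_\theta(\pi\mathcal P_t,\mu)\le CH_\pi^{1/2}e^{-t/2},\qquad\|\pi\mathcal P_{t+1}-\mu\|_{TV}\le CnH_\pi^{1/4}e^{-t/4}.$$

**(c)** If $D(\pi\|\mu)\le\epsilon n$ with $0<\epsilon\le1/2$, then $d_\theta(\pi,\mu)\le C\epsilon\log(1/\epsilon)$.

*Proof.* We first show that, for a constant $K_0$ independent of $L$ and $K$,
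$$\delta K\le c_0\quad\Longrightarrow\quad K\le K_0. \tag{3.14}$$

*Step 1: conditional Poincaré inequality.* Assume $\delta K\le c_0$. Bochner's identity reads
$$E(\mathcal Lf)^2=E|\nabla^2f|^2+E|\nabla f|^2+E\langle\nabla f,\nabla^2U\,\nabla f\rangle. \tag{3.15}$$
Use (3.6), and apply (3.9) to each partial derivative of $f$. The last term is then at most $C\delta K(E|\nabla^2f|^2+E|\nabla f|^2)$ in absolute value. Decreasing $c_0$ gives the first inequality in (3.13). The spectral theorem gives the second. Lemma 3 now bounds all moments of $e_0$, **independently of $K$**.

*Step 2: coupling with a tilted measure.* Let $f>0$ be smooth and constant outside a compact set, with $Ef^2=1$. Put $\pi=f^2\mu$. This law is stationary for the process $X$ of Lemma 5 with $R=-2\nabla\log f(X)$, and $E|R|^2=4E|\nabla f|^2$. Start $X$ from $\pi$ and take $w=(\rho W)^s$.

If $w_x\le1$, then $w_x^2\chi_x^2\le2w_x\theta(v_x)$. If $w_x>1$, then $w_x^2\chi_x^2\le\rho_x^2W_x^2$. Therefore
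$$w_x\chi_x|R_x|\le2|R_x|^2+\tfrac18w_x^2\chi_x^2\le2|R_x|^2+\tfrac14w_x\theta(v_x)+\rho_x^2W_x^2.$$
Since $\sum\rho^2\le C$ and $EW^2\le9$, (3.12) gives $\Phi'\le-\Phi/4+C\|f\|_{H^1}^2$. Take $t$ large and use $W\ge1$. We obtain a coupling $(X,Y)$ of $\pi$ and $\mu$ with
$$E\sum\omega\,\theta(v)\le C\|f\|_{H^1}^2,\qquad\omega=\rho^s. \tag{3.16}$$

*Step 3: improvement of $K$.* Apply the first inequality in (3.4) with the weight $\omega^2$, which equals 1 at the origin:
$$e_0(X)\le2e_0(Y)+C\sum_y\omega_y^2\Theta_y\,e_y(Y).$$
If $\omega_ye_y\le1$, the summand is at most $\omega_y\Theta_y$. Otherwise it is at most $(\omega_ye_y)^{2/s}=\rho_y^2e_y^{2/s}$. Also, $\sum\omega\Theta\le C\sum\omega\,\theta(v)$ by (3.1). By (3.16) and Step 1,
$$E\{e_0f^2\}=E_\pi e_0\le C\|f\|_{H^1}^2+CEe_0^{2/s}\le K_0\|f\|_{H^1}^2 .$$
For $h\in C_c^\infty$, apply this to a multiple of $(h^2+\epsilon)^{1/2}$ and let $\epsilon\to0$. Density then proves (3.14).

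*Step 4: continuity.* Fix $L$. For $t\in[0,1]$, let $K(t)$ be the constant associated with $t\Psi$. The ratio of the densities for $t$ and $t'$ lies between $e^{-C\delta n|t-t'|}$ and $e^{C\delta n|t-t'|}$, so $K(t)$ is continuous.

At $t=0$ the premise of (3.14) holds trivially, so $K(0)\le K_0$. Put $\delta_0=\min(1,c_0/(2K_0))$. Then $K(t)\le2K_0$ implies $K(t)\le K_0$. By continuity, $K(1)\le K_0$. Thus Step 1 and Lemma 5 apply to $\mu$, and (a) is proved.

*Step 5: proof of (b).* Use (3.12) with $R=0$ and $w=W^s$. Cauchy–Schwarz and (2.3) give $\Phi(0)\le CnH_\pi^{1/2}$, which proves the first bound.

The drift is $Cn$-Lipschitz by (3.6). Girsanov's formula over a time $1/n$ and Pinsker's inequality give
$$\|\mathcal P_1(\eta,\cdot)-\mathcal P_1(\eta',\cdot)\|_{TV}\le C\sqrt n\,\min(1,|\eta-\eta'|).$$
Since $\min(1,|v|^2)\le C\sum\theta(v)$, the second bound follows.

*Step 6: proof of (c).* Along (2.2), the speed of the law in the quadratic Wasserstein distance $\mathsf W_2$ is at most the square root of the entropy dissipation [18]. Hence $\mathsf W_2^2(\pi,\pi\mathcal P_t)\le tD(\pi\|\mu)$. By (b) and (2.3), $d_\theta(\pi,\mu)\le C(t\epsilon+e^{-t/2})$. Take $t=2\log(1/\epsilon)$. ∎

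## 4. Numerical consequences

In this section $\delta\le\delta_0$.

### 4.1. Number of boundary value problems per realization

By (2.1), the $d(d+1)/2$ linear BVPs that give $A$ also give $\nabla U$. Consider the Euler scheme with step $\tau\le1$,
$$X^{j+1}=X^j-\tau\big(X^j+\nabla U(X^j)\big)+\sqrt{2\tau}\,N^j,\qquad X^0\sim P,$$
where the $N^j$ are independent standard Gaussian vectors.

**Proposition 1.** The law $\pi_j$ of $X^j$ satisfies
$$d_\theta(\pi_j,\mu)\le C\big(e^{-j\tau/2}+\tau^{\gamma/4}\big).$$
Accuracy $\epsilon\le1/2$ thus requires at most $C\epsilon^{-4/\gamma}\log(1/\epsilon)$ BVP solutions, whatever the specimen size.

*Proof.* Interpolate the scheme with frozen drift. On $[j\tau,(j+1)\tau)$, Lemma 5 applies with $w=W^s$ and
$$R=(X^j-X_t)+\big(\nabla U(X^j)-\nabla U(X_t)\big).$$
The vector $X^j$ is the sum of two parts. One is a Gaussian vector whose coordinates have variance at most 2. The other is a combination of the $-\nabla U(X^i)$ with nonnegative coefficients of sum at most 1.

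The first bound in (3.5) holds for every configuration, and $E\sum w^2\le Cn$. It follows that $E\sum_xw_x|(X_t-X^j)_x|\le Cn\sqrt\tau$.

Let $\Delta$ refer to the pair $(X_t,X^j)$. The weight $w^2$ is admissible, so (3.5) gives
$$E\sum w\Delta\le\Big(E\sum w^2\Delta\Big)^{1/2}\Big(E\sum\Delta\Big)^{1/2}\le Cn\tau^{\gamma/4}.$$
Insert these two bounds in (3.12) and integrate. ∎

### 4.2. The dissipative Hamiltonian generator

The ISDE of [1], written here with the exact gradient, is
$$dX=V\,dt,\qquad dV=-(X+\nabla U(X))\,dt-\tfrac12f_0V\,dt+\sqrt{f_0}\,dB .$$

**Proposition 2.** On centered functions in $L^2(\mu\otimes P)$, its semigroup has norm at most $Ce^{-ct}$, where $C$ and $c$ depend only on $f_0$.

*Proof.* The generator is $\mathsf T+\mathsf S$, where $\mathsf T$ is the skew Hamiltonian transport operator and $\mathsf S=\frac{f_0}2(\Delta_v-v\cdot\nabla_v)$. Let $\Pi$ be the average over $v$, and let $\mathsf A=(1+(\mathsf T\Pi)^*\mathsf T\Pi)^{-1}(\mathsf T\Pi)^*$.

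Theorem 2 of [19] gives exponential decay, with constants depending only on $\lambda_1,\lambda_2,\lambda_3>0$, provided that $\Pi\mathsf T\Pi=0$ and
$$-\langle\mathsf Sf,f\rangle\ge\lambda_1\|(1-\Pi)f\|^2,\qquad\|\mathsf T\Pi f\|^2\ge\lambda_2\|\Pi f\|^2,$$
$$\|\mathsf A\mathsf T(1-\Pi)f\|+\|\mathsf A\mathsf Sf\|\le\lambda_3\|(1-\Pi)f\|.$$
The identity holds by oddness in $v$. The Gaussian Poincaré inequality gives $\lambda_1=f_0/2$, and (3.13) gives $\lambda_2=1/2$. We have $\mathsf A\mathsf S=-\frac{f_0}2\mathsf A$, and $\|\mathsf Af\|\le\frac12\|(1-\Pi)f\|$ by [19, Lemma 1].

The adjoint of $\mathsf A\mathsf T(1-\Pi)$ sends $f$ to $-(v\otimes v-I):\nabla^2u$, where $u=(1-\mathcal L)^{-1}\Pi f$. By (3.13), extended by density, its squared norm is $2E|\nabla^2u|^2\le4E(\mathcal Lu)^2\le4\|f\|^2$. Hence we may take $\lambda_3=2+f_0/4$. ∎

## 5. Application to stochastic homogenization

### 5.1. Solution of the statistical inverse problem

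Let $h=\mathcal M(A)$, where $\mathcal M:\mathbb M\to\mathbb R^{n_c}$ is now linear with norm at most 1. The constraint $Eh=b$ prescribes some or all entries of the mean tensor. Write $\mu_\lambda$ for the posterior with $\Psi=\langle\lambda,\mathcal M\rangle$. The dual function is
$$\Gamma(\lambda)=\langle\lambda,b\rangle+\tfrac1n\log E_Pe^{-n\langle\lambda,h\rangle},\qquad\nabla\Gamma=b-E_{\mu_\lambda}h,\qquad\Gamma''=n\operatorname{Cov}_{\mu_\lambda}h .$$

**Hypothesis 2.** There is $\varsigma>0$ such that $n\operatorname{Cov}_Ph\ge\varsigma^2I$ for all the sizes considered.

This condition concerns only the prior, and is a quantitative form of the independence of constraints assumed in [1]. Constants may now depend on $\varsigma$.

For example, take a checkerboard with $\mathbf c(y)=a_0+\epsilon\tanh y$, componentwise in a basis of $\mathbb M$. Then $E_P\partial_0(nA)$ is a positive multiple of $\epsilon I$, up to $O(\epsilon^2)$. The Gaussian inequality $\operatorname{Var}F\ge|E\nabla F|^2$ gives Hypothesis 2 for the full tensor when $\epsilon$ is small.

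**Theorem 2.** There are $\delta_1,r_1,c_-,c_+>0$, independent of $L$, such that
$$c_-I\le\Gamma''(\lambda)\le c_+I\qquad\text{for }|\lambda|\le\delta_1\le\delta_0 .$$
If $|b-E_Ph|\le r_1$, the minimum of $D(\pi\|P)$ under $E_\pi h=b$ is attained at a unique measure $\mu_{\lambda^{\rm sol}}$, and $|\lambda^{\rm sol}|\le\delta_1/4$.

With $\alpha=c_-/c_+$, the relaxed Newton iteration
$$\lambda^{i+1}=\lambda^i-\alpha\,\Gamma''(\lambda^i)^{-1}\nabla\Gamma(\lambda^i),\qquad\lambda^0=0,$$
multiplies $\Gamma-\min\Gamma$ by at most $1-\alpha^2$ at each step.

*Proof.* Let $F=n\langle u,h\rangle$ with $|u|=1$. Lemma 2 applies to $F$ in place of $U$, with $\delta\le1$. By Theorem 1(a), all moments of $\partial_xF$ are bounded, and $\operatorname{Var}F\le Cn$. For the lower bound, integration by parts gives
$$(E|\nabla F|^2)^2\le\operatorname{Var}F\cdot E(\mathcal LF)^2. \tag{5.1}$$

*Upper bound on $E(\mathcal LF)^2$.* Let a dot denote differentiation in one coordinate of $\eta_0$, and put $z_y=\int_{\square_y}|\dot g|^2$. Then $\operatorname{div}(a\dot g+\dot ag)=0$. With $\omega=\rho^{2s}$, (3.1) and (3.2) give $\sum z/\omega\le C\sum\kappa_1e$. Differentiating (2.1), we find
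$$|\nabla\dot F|^2\le C\sum(ze+\kappa_0^2e^2)\le C\max(\omega e)\sum\kappa_1e+C\sum\kappa_0e^2 .$$
The expectation is bounded, since $\|\max(\omega e)\|_q\le C_q$ for large $q$. Shift invariance gives $E|\nabla^2F|^2\le Cn$. Then (3.15) and (3.6) give $E(\mathcal LF)^2\le Cn$.

*Lower bound on $E|\nabla F|^2$.* Hypothesis 2 and the Gaussian Poincaré inequality give $E_P|\partial_0F|^2\ge\varsigma^2$. The third moment is bounded, so $E_P|\partial_0F|\ge c$ by Cauchy–Schwarz.

Talagrand's inequality [20] gives $\mathsf W_2^2(\mu_\lambda,P)\le2D(\mu_\lambda\|P)\le C|\lambda|n$. By (3.5) and shift invariance,
$$E_{\mu_\lambda}|\partial_0F|\ge c-C|\lambda|^\gamma .$$
For small $\delta_1$, this gives $E|\nabla F|^2\ge cn$. By (5.1), $\operatorname{Var}F\ge cn$.

*The dual problem.* Put $r_1=c_-\delta_1/8$. On the ball $|\lambda|\le\delta_1$ we have $\Gamma(\lambda)\ge-r_1|\lambda|+c_-|\lambda|^2/2$. By convexity, $\{\Gamma\le0\}$ lies in the ball of radius $\delta_1/4$. It contains a minimizer $\lambda^{\rm sol}$, at which the constraint holds. Every $\pi$ satisfying the constraint obeys
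$$D(\pi\|P)=D(\pi\|\mu_{\lambda^{\rm sol}})+D(\mu_{\lambda^{\rm sol}}\|P),$$
which proves optimality and uniqueness.

A Newton step from $\{\Gamma\le0\}$ has length at most $|\nabla\Gamma|/c_+\le\delta_1/2$, so it stays in the ball of radius $\delta_1$. By Taylor's formula it decreases $\Gamma$ by at least $\alpha|\nabla\Gamma|^2/(2c_+)$, which is at least $\alpha^2(\Gamma-\min\Gamma)$. ∎

**Remark 1.** The posterior satisfies $E|h-b|^2\le C/n$, so individual realizations have nearly the target tensor. Its divergence from the prior is $-n\min\Gamma\ge n|b-E_Ph|^2/(2c_+)$. The theorems therefore cover posteriors whose divergence is proportional to the volume.

### 5.2. The posterior random medium

Let $Q$ be a shift-invariant ergodic law on $(\mathbb R^m)^{\mathbb Z^d}$ with finite second moment, and let $Q_L$ be its marginal on $\{0,\dots,L-1\}^d$. Its divergence per unit volume is
$$\mathfrak h(Q)=\lim_{L\to\infty}L^{-d}D(Q_L\|P).$$

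For a cube of side $R$, let $A^D_R$ be the apparent stiffness under affine displacements, and $\Sigma_R$ the apparent compliance under uniform tractions. Classical homogenization [21] gives
$$A^{\rm hom}(Q)=\lim_{R\to\infty}E_QA^D_R=\lim_{R\to\infty}(E_Q\Sigma_R)^{-1}. \tag{5.2}$$

For laws $\pi_L$ on specimens, write $\pi_L\to Q$ when two conditions hold. First, $E_{\pi_L}|\eta|^2=O(n)$. Second, the law of every finite window around a uniformly chosen cell converges weakly to its law under $Q$.

**Lemma 6.** If $\pi_L\to Q$ with $Q$ ergodic, then $E_{\pi_L}A$ and $E_{\pi_L}A^D$ both converge to $A^{\rm hom}(Q)$.

*Proof.* Partition $\Omega$ into cubes of side $R$ and a remainder of volume fraction $O(R/L)$. Gluing trial displacements, and then trial stresses, gives Huet's bounds [21]
$$A\le A^D\le\operatorname{avg}A^D_R+O(R/L),\qquad A^{-1}\le\operatorname{avg}\Sigma_R+O(R/L).$$
Average also over the $R^d$ offsets of the partition.

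The tensors $A_R^D$ and $\Sigma_R$ are bounded Lipschitz functions of $a\in L^\infty$. Truncating $k$ makes them continuous local functions of $\eta$, with a mean error that is small uniformly in $L$. Their averaged expectations therefore converge to those under $Q$. Use $(EA)^{-1}\le E(A^{-1})$, let $L\to\infty$, and apply (5.2). ∎

**Theorem 3.** Assume Hypothesis 2 for all large $L$. Let $|b-\mathcal M(A^{\rm hom}(P))|<r_1$, where $P$ also denotes the infinite product prior. For large $L$, let $\mu_L$ be the posterior of Theorem 2.

**(a)** Among ergodic laws with $\mathcal M(A^{\rm hom}(Q))=b$, exactly one law $Q_b$ minimizes $\mathfrak h$.

**(b)** We have $\mu_L\to Q_b$ and $n^{-1}D(\mu_L\|P)\to\mathfrak h(Q_b)$. The law $Q_b$ satisfies the Poincaré inequality with constant 2 for smooth local functions.

**(c)** For large $L$, the Dirichlet constraint $E\mathcal M(A^D)=b$ also has a unique Kullback–Leibler posterior $\mu_L^D$. It satisfies $d_\theta(\mu^D_L,\mu_L)\to0$, and hence $\mu_L^D\to Q_b$.

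*Proof.* Let $\lambda_L$ be the multiplier of $\mu_L$, and put $J_L=n^{-1}D(\mu_L\|P)\le C$.

*Limit points.* By (2.3), every subsequence of $(\mu_L)$ has a further subsequence converging to a shift-invariant law $Q$. This law inherits the Poincaré inequality. The average of a smooth local function over $R^d$ shifts therefore has variance $O(R^{-d})$, so $Q$ is ergodic. By Lemma 6, $Q$ satisfies the constraint.

Divergence from a product measure is superadditive and lower semicontinuous. Hence $\mathfrak h(Q)\le\liminf J_L$ along the subsequence.

*Minimality and uniqueness.* Let $Q'$ be any competitor with $\mathfrak h(Q')<\infty$. Then $Q'_L\to Q'$, and Lemma 6 gives
$$0\le\tfrac1nD(Q'_L\|\mu_L)=\tfrac1nD(Q'_L\|P)-J_L+\langle\lambda_L,E_{Q'_L}h-b\rangle=\mathfrak h(Q')-J_L+o(1).$$
Thus $\limsup J_L\le\mathfrak h(Q')$. It follows that every limit point is a minimizer, and that $J_L$ converges to the minimum.

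If $Q'$ is a minimizer, the same identity gives $D(Q'_L\|\mu_L)=o(n)$. By Theorem 1(c), $d_\theta(Q'_L,\mu_L)\to0$, so $\mu_L\to Q'$. This proves (a) and (b).

*Dirichlet conditions.* For $|\lambda|\le\delta_1$, let $\mu^D_\lambda\propto e^{-U^D}P$ with $U^D=n\langle\lambda,\mathcal M(A^D)\rangle$. Apply (3.11) with $w=W^s$, with $X$ stationary for $\mu_\lambda^D$, and with $Z=\nabla U^D(X)$.

Put $z_y=\int_{\square_y}|g^D-g|^2$, evaluated at $Y$. Since $e^D\le2e+2z$, Lemma 2 for the Dirichlet problem gives
$$\sum_xw_x\chi_x|\partial_xU^D(X)-\partial_xU^D(Y)|\le2C_1\delta S+C\sum wz .$$
By (2.1) and the linearity of $\Psi$,
$$\sum_xw_x|\partial_xU^D(Y)-\partial_xU(Y)|\le C\sum w\big(z+(ze)^{1/2}\big).$$
By Cauchy–Schwarz and (3.3) for $w^2$, all terms containing $z$ are bounded by $C(\sum z)^{1/2}(\sum w^2)^{1/2}$. Galerkin orthogonality gives $\sum z\le Cn\operatorname{tr}(A^D-A)$. Letting $t\to\infty$ in (3.11), we obtain
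$$d_\theta(\mu^D_\lambda,\mu_\lambda)\le C\big(E_{\mu_\lambda}\operatorname{tr}(A^D-A)\big)^{1/2}. \tag{5.3}$$

Take any sequence of multipliers in the ball, with $L\to\infty$. As above, the periodic posteriors have ergodic subsequential limits. By Lemma 6, the right side of (5.3) tends to zero. The Dirichlet posteriors then have the same limits, and Lemma 6 gives $E_{\mu^D_\lambda}A^D-E_{\mu_\lambda}A\to0$. Both convergences are uniform on the ball, since the sequence was arbitrary.

Consequently, the dual functions satisfy $\Gamma^D-\Gamma\to0$ uniformly on the ball. By strong convexity of $\Gamma$, a minimizer $\lambda_L^D$ of $\Gamma^D$ on the ball satisfies $\lambda^D_L-\lambda_L\to0$. For large $L$ it is interior, and it yields the unique posterior as in Theorem 2.

Finally, $D(\mu_{\lambda_L^D}\|\mu_{\lambda_L})\le Cn|\lambda^D_L-\lambda_L|=o(n)$. Theorem 1(c) and (5.3) give (c). ∎

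### 5.3. Distant targets

**Proposition 3.** In every dimension $d\ge2$, there are a prior satisfying Hypothesis 1, a scalar linear observation $h$, and a target $b$ such that, for all $L\ge2$, the posterior exists and
$$\mu\big(|h-b|\le\tfrac14\big)\le e^{-n}.$$
Its spectral gap is at most $Ce^{-n}$.

*Proof.* Take $m=1$ and $a=(1+\zeta)I$, where $\zeta=\psi(\eta_x-T)$ on $\square_x$. Here $\psi$ is smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The level $T>0$ is chosen below.

Let $h=\operatorname{tr}A/\dim\mathbb S$, $b=3/2$, and $Z=h-1\in[0,1]$. Both endpoints have positive prior probability, so the multiplier exists.

Let $\mathcal G_0$ be the orthogonal projection onto $\varepsilon(\mathcal H)$. For unit $E$, the trial strain $E-\frac12\mathcal G_0(\zeta E)$ gives
$$E:AE\le1+\langle\zeta\rangle_\Omega-\tfrac12\langle|\mathcal G_0(\zeta E)|^2\rangle_\Omega .$$
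The symbol of $\mathcal G_0$ has rank $d$ at each nonzero frequency. Summing over an orthonormal basis gives
$$Z\le\langle\zeta\rangle_\Omega-\frac{\langle\zeta^2\rangle_\Omega-\langle\zeta\rangle_\Omega^2}{d+1}.$$

Let $\phi$ be the fraction of cells with $\eta_x>T$. Then $\langle\zeta\rangle_\Omega\le\phi$, and the variance above is at least $\langle\zeta\rangle_\Omega^2(1-\phi)$. Distinguishing $\phi\ge7/8$ from $\phi<7/8$, we find
$$Z\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad\phi\ge Z+c_d,\qquad c_d=\frac1{128(d+1)}.$$

Put $H=1+(T+2)^2/2$, so that $P(\eta_0\ge T+1)\ge e^{-H}$. The normalizing constant $E_Pe^{-n\lambda Z}$ is at least $2^{-n}$, and also at least $e^{-n(\lambda+H)}$. The geometric mean of these two bounds, with exponents $1-Z$ and $Z$, shows that $d\mu/dP\le2^ne^{nHZ}$. Therefore
$$\mu\big(Z\in[\tfrac14,\tfrac34]\big)\le2^ne^{-nHc_d}E_Pe^{nH\phi}\le\big[2e^{-Hc_d}(1+e^{2T+3})\big]^n .$$
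This is at most $e^{-n}$ for $T$ large, depending only on $d$.

Since $EZ=1/2$, each of the events $\{Z<1/4\}$ and $\{Z>3/4\}$ has mass at least $1/3-e^{-n}$. Also, $|\nabla Z|\le C$ by (2.1). Take a smooth function of $Z$ equal to 0 on the first event and to 1 on the second. Its variance is at least $c$, and its Dirichlet energy is at most $Ce^{-n}$. ∎

## 6. Conclusions

For target means in a size-independent neighborhood of the prior mean, both questions of the introduction have a positive answer, at any contrast and under Hypothesis 2. The number of BVP solutions per realization, at fixed accuracy per cell, and the rate of the Newton iteration do not depend on the specimen size. The posterior converges to a unique least-informative ergodic medium with the prescribed homogenized tensor. Proposition 3 shows that a distant target can instead produce a mixture of two different materials.

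The results have the following limits. The thresholds are not numerically explicit, and the elasticity field must be bounded. The uniform spectral gap is proved for periodic conditions, while for Dirichlet conditions we prove solvability and the bulk limit. Theorem 1 covers dispersion constraints with small multipliers, but the attainable dispersions are not determined here. The Newton iteration is analyzed with exact expectations.

## References

1. C. Soize, Probabilistic learning inference of boundary value problem with uncertainties based on Kullback-Leibler divergence under implicit constraints, arXiv:2202.05112.
2. C. Soize, Stochastic elliptic operators defined by non-Gaussian random fields with uncertain spectrum, arXiv:2106.07706.
3. I. Csiszár, I-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3 (1975).
4. F. Legoll, W. Minvielle, A. Obliger, M. Simon, A parameter identification problem in stochastic homogenization, arXiv:1402.0982.
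5. A. Vadeboncoeur, M. Girolami, K. Bhattacharya, A. M. Stuart, Distributional inverse homogenization, arXiv:2604.14083.
6. G. Bal, R. Ghanem, I. Langmore, Large deviation theory for a homogenized and "corrected" elliptic ODE, arXiv:1012.0763.
7. M. Hairer, A. M. Stuart, S. Vollmer, Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions, Ann. Appl. Probab. 24 (2014).
8. R. Nickl, S. Wang, On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms, arXiv:2009.05298.
9. F. Otto, M. Reznikoff, A new criterion for the logarithmic Sobolev inequality and two applications, J. Funct. Anal. 243 (2007).
10. R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, J. Funct. Anal. 276 (2019).
11. A. Gloria, S. Neukamm, F. Otto, Quantification of ergodicity in stochastic homogenization, Invent. Math. 199 (2015); A regularity theory for random elliptic operators, arXiv:1409.2678.
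12. J. L. Rubio de Francia, Factorization theory and $A_p$ weights, Amer. J. Math. 106 (1984).
13. J. Kinnunen, The Hardy–Littlewood maximal function of a Sobolev function, Israel J. Math. 100 (1997).
14. M. Hairer, J. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Related Fields 149 (2011).
15. P. Cattiaux, M. Fathi, A. Guillin, Self-improvement of the Bakry–Emery criterion for Poincaré inequalities and Wasserstein contraction using variable curvature bounds, J. Math. Pures Appl. 166 (2022).
16. N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963).
17. R. Coifman, C. Fefferman, Weighted norm inequalities for maximal functions and singular integrals, Studia Math. 51 (1974); E. M. Stein, G. Weiss, Interpolation of operators with change of measures, Trans. Amer. Math. Soc. 87 (1958).
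18. F. Otto, C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000).
19. J. Dolbeault, C. Mouhot, C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, arXiv:1005.1495.
20. M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996).
21. K. Sab, On the homogenization and the simulation of random materials, Eur. J. Mech. A Solids 11 (1992); C. Huet, Application of variational concepts to size effects in elastic heterogeneous bodies, J. Mech. Phys. Solids 38 (1990).
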